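# A Short Proof of Feasibility, Safety and Convergence for a Multirate Controller of Differentially-Flat Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal, Parwana, Cosner, Rosolia, Ames and Panagou coupled a linear Model Predictive Controller with a Riccati-based tracker for differentially-flat systems. Their main theorem states that the planner remains feasible, the state remains safe, and the sampled state approaches a prescribed neighborhood of the goal. We give a short, self-contained proof for the same controller and constants. The hypotheses are theirs: a bounded flat disturbance, exact measurements, initial feasibility, a positive definite and radially unbounded stage cost, and a safe goal at which the planner may rest. We regard the planner as editing one infinite plan. A single differential inequality shows that leaving this plan unedited is always allowed, and all three conclusions follow. Separately, we show that the neighborhood need not be entered in finite time, but is entered if the disturbance bound is positive and the tuning avoids one explicit equality.

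## I. INTRODUCTION

Safety-critical robots are often controlled at two rates: a slow planner chooses a reference, and a fast feedback law follows it. A guarantee for such a system must cover both the motion between planning instants and the jumps of the reference at those instants. For differentially-flat systems, Agrawal et al. [1, Thm. 1] gave such a guarantee. Their proof passes through input-to-state stability (ISS), four lemmas, and a Lyapunov argument for the optimal cost.

Their controller is a form of tube Model Predictive Control (MPC). Its closest antecedents are the scheme of Mayne, Seron and Raković [2], which optimizes the initial nominal state, and its sampled-data version [3]. Related multirate designs appear in [4], [5]. The usual analysis, still used in recent work [6], [7], constructs a shifted candidate solution and checks its constraints. It then computes the cost of the candidate to obtain a descent inequality for the value function. When only convergence is needed, the shortest earlier route we know sums that inequality, as in [8].

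In this note, we prove the theorem of [1] with one differential inequality and one induction. We index the plan by absolute time and keep its executed part. Every step then has the same objective, and the previous solution is itself feasible at the next step. There is no candidate to construct, no candidate cost to compute, and no value function to analyze.

The simplification lies in this arrangement, and the underlying ideas are classical. Comparison with the previous plan, and the infinite-horizon view of a terminal equality constraint, go back at least to Keerthi and Gilbert [9]. The completed square is the one in [1], and inequalities of the form (11) are the standard certificate for invariant ellipsoids [10]. A reference defined for all future time is also used in the gatekeeper framework [11].

## II. PRELIMINARIES

Norms and distances are Euclidean. For a symmetric matrix, $\lambda_{\min}$ and $\lambda_{\max}$ are its extreme eigenvalues. Sums of sets are Minkowski sums. The initial time is $t_0=0$.

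### A. Differentially-Flat Systems

The plant is
$$\dot x=f(x)+g(x)\big(u+d(t)\big),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
with $f,g$ smooth and $d$ measurable and bounded.

**Definition 1.** The plant is *differentially flat* on an open set $\mathcal M\subset\mathbb R^{n+q}$ if there are a smooth dynamic feedback
$$\dot y=a(x,y,v),\qquad u=b(x,y,v),\qquad v\in\mathbb R^m, \tag{2}$$
and a diffeomorphism $\Xi$ from $\mathcal M$ onto an open set $\mathcal N$, such that for $d=0$ the flat state $\xi=\Xi(x,y)$ obeys $\dot\xi=A\xi+Bv$ with constant $A,B$.

Given a safe set $\mathcal S\subset\mathbb R^n$, put $\mathcal C=\{\Xi(x,y):(x,y)\in\mathcal M,\ x\in\mathcal S\}\subset\mathcal N$.

### B. Disturbed Trajectories

With the disturbance present, the chain rule gives
$$\dot\xi=A\xi+Bv+w,\qquad w=\frac{\partial\Xi}{\partial x}g(x)d(t). \tag{3}$$
Solutions are absolutely continuous, and derivatives are understood almost everywhere.

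We use the basic existence theorem for differential equations [12, Ch. I]. Let $I$ be a compact interval. Suppose a vector field on $I\times\mathcal N$ is measurable in time, and is locally bounded and locally Lipschitz in the state, uniformly in time. Then each initial state has a unique maximal solution, which is defined on all of $I$ if it stays in a compact subset of $\mathcal N$.

## III. CONTROLLER CONSTRUCTION

We recall the controller of [1] and rewrite its planner. The two levels share a compact ellipsoid $\mathcal D=-\mathcal D$, given in (10).

### A. High-Level Planning

Fix a period $T>0$ and a horizon $N\ge1$. Let $\phi(\tau;z,v)$ solve $\dot\phi=A\phi+Bv$ with $\phi(0)=z$ and constant $v$, and write $\phi(T;z,v)=A_dz+B_dv$. At time $kT$ the planner solves the Finite Time Optimal Control Problem (FTOCP)
$$
\begin{aligned}
\min\ \ &\sum_{i=k}^{k+N-1}l(z_i,v_i)\\
\text{s.t.}\ \ &z_{i+1}=A_dz_i+B_dv_i,\quad (z_i,v_i)\in\mathcal H\qquad(k\le i<k+N),\\
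&z_{k+N}=\xi_g,\qquad z_k-\xi(kT)\in\mathcal D.
\end{aligned}\tag{4}
$$
As in [1], it returns a minimizer whenever (4) is feasible (see Remark 1). The first pair of that minimizer, denoted $(z_{k|k},v_{k|k})$, is *executed*. The data are as follows.

***Cost.*** The function $l$ is continuous and radially unbounded. It vanishes at $p_g=(\xi_g,0)$ and is positive elsewhere. In [1] it is taken to be convex, which implies continuity.

***Safety.*** The set $\mathcal H$ satisfies
$$(z,v)\in\mathcal H\ \Longrightarrow\ \phi(\tau;z,v)+\mathcal D\subset\mathcal C\quad\text{for }0\le\tau<T. \tag{5}$$

***Goal.*** The goal is a safe unforced equilibrium, in the sense used in the proof of [1, Lemma 4]:
$$p_g\in\mathcal H,\qquad A_d\xi_g=\xi_g. \tag{6}$$

Call an infinite sequence $p=(p_i)_{i\ge0}$ of pairs $p_i=(z_i,v_i)\in\mathcal H$ a *plan*. At step $k$, among the plans whose entries $p_0,\dots,p_{k-1}$ are the pairs already executed, consider the problem
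$$\min\ J(p)=\sum_{i\ge0}l(p_i) \tag{7a}$$
subject to
$$z_{i+1}=A_dz_i+B_dv_i\quad\text{for } i\ge k, \tag{7b}$$
$$p_i=p_g\quad\text{for } i\ge k+N, \tag{7c}$$
$$\xi(kT)-z_k\in\mathcal D. \tag{7d}$$

**Lemma 1.** *Problems (4) and (7) have the same feasible choices and the same minimizing choices of $p_k,\dots,p_{k+N-1}$.*

*Proof.* All other entries of the plan are prescribed. The executed entries lie in $\mathcal H$ and add a constant to the cost. The entries with $i\ge k+N$ cost nothing and satisfy their constraints by (6). Since $\mathcal D=-\mathcal D$, what remains is (4). ∎

### B. Low-Level Tracking

Let $\gamma>0$, and let $P,Q,R$ be symmetric positive definite matrices with
$$PA+A^\top P-PBR^{-1}B^\top P=-Q-P^2/\gamma^2. \tag{8}$$
During the period starting at $kT$, the reference is $\xi_{\rm ref}(t)=\phi(t-kT;z_{k|k},v_{k|k})$, and (2) is driven by
$$v=v_{k|k}-\tfrac12R^{-1}B^\top P\xi_e,\qquad \xi_e=\xi-\xi_{\rm ref}. \tag{9}$$
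(We have restored a transpose on $B$ that is missing in [1].) Finally, set
$$
c=\frac{\lambda_{\min}(Q)}{\lambda_{\max}(P)},\quad V(\xi_e)=\tfrac12\xi_e^\top P\xi_e,\quad V_{\max}=\frac{\gamma^2\bar w^2}{2c},\quad \mathcal D=\{V\le V_{\max}\}, \tag{10}
$$
where $\bar w\ge0$ is the disturbance bound. This is the ellipsoid of [1]. Note that $Q\succeq\lambda_{\min}(Q)I\succeq cP$.

## IV. MAIN RESULT

In the setting of Sections II and III, the assumptions of [1] are the following.

**Assumption 1.** Along the closed-loop trajectory, $\|w(t)\|\le\bar w$.

**Assumption 2.** The controller has exact access to $(x,y)$, and hence to $\xi$.

**Assumption 3.** Problem (4) is feasible for $k=0$.

**Theorem 1 (Main Result, [1, Thm. 1]).** *Under Assumptions 1–3, the plant (1) with the controller (2), (4), (9) has a solution for all $t\ge0$. Moreover:*

1. *Problem (4) is feasible for every $k$.*
2. *$x(t)\in\mathcal S$ for every $t\ge0$.*
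3. *$\operatorname{dist}(x(kT),\mathcal G)\to0$ as $k\to\infty$, where $\mathcal G=\{x:\exists y\text{ with }\Xi(x,y)-\xi_g\in\mathcal D\}$.*

*Proof.* Suppose (7) is feasible at step $k$, as it is for $k=0$, and let $p$ be the plan selected. Consider its reference on the closed interval $I_k=[kT,(k+1)T]$, where it runs from $z_k$ to $z_{k+1}$. Since $p_k,p_{k+1}\in\mathcal H$, (5) shows that the compact tube $\xi_{\rm ref}(I_k)+\mathcal D$ lies in $\mathcal C$.

*First, the state stays in this tube.* By (3) and (9), $\dot\xi_e=(A-\frac12BR^{-1}B^\top P)\xi_e+w$. Hence (8) gives
$$
\begin{aligned}
2\dot V&=-\xi_e^\top Q\xi_e-\|P\xi_e\|^2/\gamma^2+2\xi_e^\top Pw\\
&=\gamma^2\|w\|^2-\xi_e^\top Q\xi_e-\|P\xi_e/\gamma-\gamma w\|^2\ \le\ 2c\,(V_{\max}-V).
\end{aligned}\tag{11}
$$
So $e^{ct}(V_{\max}-V)$ is nondecreasing, and it starts nonnegative by (7d). Thus $\xi_e\in\mathcal D$ for as long as the solution exists in $I_k$. The tube is a compact subset of $\mathcal C\subset\mathcal N$, so the solution exists on all of $I_k$, and $x(t)\in\mathcal S$ there.

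*Second, the same plan $p$ is feasible at step $k+1$.* Constraints (7b) and (7c) only weaken as $k$ increases. Constraint (7d) is the inclusion $\xi_e\in\mathcal D$ at the right endpoint of $I_k$. Induction now proves global existence and claims 1 and 2.

*Finally, the executed pairs tend to $p_g$.* Each selected plan competes at the next step under the same objective $J$, so no selected plan costs more than the first. Call that first cost $J_0$. The plan selected at step $k$ contains all pairs executed up to that step, and $l\ge0$, so
$$\sum_{k\ge0}l(z_{k|k},v_{k|k})\le J_0<\infty. \tag{12}$$
Being continuous, positive definite and radially unbounded, $l$ is bounded away from zero outside each neighborhood of $p_g$. Therefore $(z_{k|k},v_{k|k})\to p_g$.

By (7d), $\xi(kT)$ is within $\|z_{k|k}-\xi_g\|$ of the compact set $\xi_g+\mathcal D$, which lies in $\mathcal N$ by (5) and (6). For each $\varepsilon>0$, the open set $\{\Xi(x,y):\operatorname{dist}(x,\mathcal G)<\varepsilon\}$ contains this compact set, and hence contains $\xi(kT)$ for all large $k$. This is claim 3. ∎

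**Remark 1.** If $\mathcal H$ is closed, a feasible problem (4) has a minimizer, because $l$ is continuous and radially unbounded. The proof needs less: the planner may return any feasible plan that costs no more than the previous one, as in suboptimal MPC [13]. Such a plan always exists, namely the previous one.

**Discussion.** Lemma 1 and the three steps above are the entire argument. Compared with [1]:

- Integrating (11) replaces the chain from an ISS Lyapunov function to a robust invariant set to a tracking statement [1, Lemmas 1–3].
- The weakening of (7b) and (7c) replaces the construction and verification of a shifted solution [1, Lemma 4].
- The bound (12) replaces the cost calculation for that solution and the appeal to Lyapunov theory for the optimal cost.

Convexity of $l$ and $\mathcal H$ is never used, so mixed-integer safety constraints are covered too. As in [1], the guarantees concern the domain where $\Xi$ is nonsingular.

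## V. ARRIVAL AT THE TARGET SET

Nothing in this section is needed for Theorem 1. In [1], claim 3 is phrased as "$x(kT)\in\mathcal G$ as $k\to\infty$", and the proof concludes with a limit. The next example shows why this must in general be read as convergence to the set.

**Example 1 (Integrator).** Take $\dot x=u+d$, with $\xi=x$, $u=v$, $\mathcal S=\mathbb R$, $\mathcal H=\mathbb R^2$ and $\xi_g=0$. Let $T=1$, $N=2$, $l=z^2+v^2$, $Q=\gamma=\bar w=1$ and $R=\frac12$. Then $P=1$, $\mathcal G=\mathcal D=[-1,1]$ and $\dot\xi_e=-\xi_e+d$.

A solution of the constraints in (4) starting with $(z,v)$ costs $z^2+v^2+2(z+v)^2$. For fixed $z$ this is least at $v=-2z/3$, where it equals $5z^2/3$. So when $x(k)>1$ the planner picks $z_{k|k}=x(k)-1$, and the reference ends the period at $z_{k|k}/3$. With $x(0)=2$ and $d\equiv1$, the error stays equal to $1$, and
$$x(k)=1+3^{-k}\notin\mathcal G\quad\text{for every }k.$$

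If instead $x(0)=0$ and $d=(-1)^k$ on $[k,k+1)$, the reference stays at $0$. Then $x(k+1)=e^{-1}x(k)+(-1)^k(1-e^{-1})$, so $x(k)$ has no limit.

For $\bar w>0$, however, failure to arrive requires an exceptional tuning.

**Proposition 1.** *In Theorem 1, suppose also that $\bar w>0$ and $\lambda_{\max}(P)^2\ne\gamma^2\lambda_{\min}(Q)$. Then $x(kT)\in\mathcal G$ for all sufficiently large $k$.*

*Proof.* Put $s=V_{\max}-V$ and
$$h(\xi_e)=\tfrac12\xi_e^\top(Q-cP)\xi_e+\tfrac12\big(\|P\xi_e\|/\gamma-\gamma\bar w\big)^2\ge0.$$
The first line of (11), together with $\xi_e^\top Pw\le\|P\xi_e\|\bar w$, gives $\dot s\ge h-cs$.

Suppose $h(\xi_e)=0$. Since $Q-cP\succeq c(\lambda_{\max}(P)I-P)\succeq0$, we have $P\xi_e=\lambda_{\max}(P)\xi_e$. Also $\|P\xi_e\|=\gamma^2\bar w$. Hence $V(\xi_e)=\gamma^4\bar w^2/(2\lambda_{\max}(P))$, which differs from $V_{\max}$ by hypothesis. Thus $h$ and $s$ have no common zero, and $h+cs$ has a minimum $\delta>0$ on $\mathcal D$.

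It follows that $\dot s\ge\delta-2cs$ during each period. Since $s$ starts nonnegative, it ends the period at least $\eta=\delta(1-e^{-2cT})/(2c)>0$. The reference ends the period at $r_k=A_dz_{k|k}+B_dv_{k|k}$, which tends to $\xi_g$ because the executed pairs tend to $p_g$. As $\sqrt V$ is a norm,
$$\sqrt{V\big(\xi((k+1)T)-\xi_g\big)}\le\sqrt{V_{\max}-\eta}+\sqrt{V(r_k-\xi_g)}<\sqrt{V_{\max}}$$
for all large $k$. ∎

Finite-time convergence for a different, set-based robust MPC was proved in [14].

## VI. CONCLUSIONS

Under the hypotheses of [1], its main theorem follows from one fact: the tracker keeps the current plan feasible. The estimate that proves this fact gives safety, the fact itself is recursive feasibility, and the resulting bound on the total cost gives convergence. When $\bar w>0$ and $\lambda_{\max}(P)^2\ne\gamma^2\lambda_{\min}(Q)$, the sampled state also enters the target set in finite time and remains there. Constraints on the physical input $u$ are not treated here or in [1].

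## REFERENCES

[1] D. R. Agrawal, H. Parwana, R. K. Cosner, U. Rosolia, A. D. Ames, and D. Panagou, "A constructive method for designing safe multirate controllers for differentially-flat systems," *IEEE Control Systems Letters*, vol. 6, 2022; arXiv:2403.18015.

[2] D. Q. Mayne, M. M. Seron, and S. V. Raković, "Robust model predictive control of constrained linear systems with bounded disturbances," *Automatica*, vol. 41, 2005.

[3] M. Farina and R. Scattolini, "Tube-based robust sampled-data MPC for linear continuous-time systems," *Automatica*, vol. 48, 2012.

[4] U. Rosolia and A. D. Ames, "Multi-rate control design leveraging control barrier functions and model predictive control policies," arXiv:2004.01761, 2020.

[5] N. Csomay-Shanklin, A. J. Taylor, U. Rosolia, and A. D. Ames, "Multi-rate planning and control of uncertain nonlinear systems: Model predictive control and control Lyapunov functions," arXiv:2204.00152, 2022.

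[6] J. Köhler and M. N. Zeilinger, "A model predictive control framework with robust stability guarantees under unbounded disturbances," arXiv:2207.10216, 2022.

[7] T. O. de Jong and M. Lazar, "A tight tube MPC framework via robust control contraction metrics without online geodesics," arXiv:2612.14738, 2026.

[8] L. Chisci, J. A. Rossiter, and G. Zappa, "Systems with persistent disturbances: Predictive control with restricted constraints," *Automatica*, vol. 37, 2001.

[9] S. S. Keerthi and E. G. Gilbert, "Optimal infinite-horizon feedback laws for a general class of constrained discrete-time systems: Stability and moving-horizon approximations," *Journal of Optimization Theory and Applications*, vol. 57, 1988.

[10] S. Yu, C. Maier, H. Chen, and F. Allgöwer, "Tube MPC scheme based on robust control invariant set with application to Lipschitz nonlinear systems," *Systems & Control Letters*, vol. 62, 2013.

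[11] D. R. Agrawal, R. Chen, and D. Panagou, "gatekeeper: Online safety verification and control for nonlinear systems in dynamic environments," *IEEE Transactions on Robotics*, vol. 40, 2024.

[12] J. K. Hale, *Ordinary Differential Equations*, 2nd ed. Krieger, 1980.

[13] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Transactions on Automatic Control*, vol. 44, 1999.

[14] A. Anderson, A. H. González, A. Ferramosca, and E. Kofman, "Finite-time convergence results in robust model predictive control," *Optimal Control Applications and Methods*, vol. 39, no. 5, pp. 1627–1637, 2018.
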